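\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Polynomial-Time Learning under Hybrid Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data often carry hybrid noise, meaning that both features and labels are corrupted. The Feature and Label Recovery model of Wei et al.\ postulates that the true one-hot labels are a linear function of the clean features, and leads to a non-convex program for which only convergence to a stationary point is known. We ask whether the true classifier of this model can be found in polynomial time. We show that it can, even when the additive feature noise is far larger than the signal and the label noise depends on the instance in an arbitrary unknown way, provided that the true label remains the most likely one. Our method, ``\textbf{M}onotone \textbf{M}oment \textbf{R}ecovery'' (MMR), minimizes no loss. It solves a quadratic equation that holds at the true classifier for every label noise and is monotone on an explicit convex set. With $n$ examples, $d$ features, feature noise level $\sigma$ and label noise margin $\beta$, its error on clean data is $\tilde O((1+\sigma)^3\beta^{-1}\sqrt{d/n})$ for a bounded number of classes and a classifier of bounded norm. For $\sigma\ge1/\beta$ we prove that no learner, efficient or not, improves on this by more than logarithmic factors. In particular, an arbitrarily small constant rate of instance-dependent label noise raises the sample size needed under heavy feature noise from $\tilde O(\sigma^4d)$ to $\tilde\Theta(\sigma^6d)$.
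\end{abstract}

\section{Introduction}
A classifier is often trained on measurements from an imprecise sensor, labeled by an imperfect annotator. Wei et al.~\cite{flr} call this combination \emph{hybrid noise}. Their Feature and Label Recovery (FLR) model writes the observed feature and label matrices as
\begin{equation}\label{eq:flr}
\tilde X=X+E_f,\qquad \tilde Y=XZ+E_l,\qquad XZ\in\{0,1\}^{n\times c},
\end{equation}
and uses the projection $Z\in\R^{d\times c}$ to classify clean test data. They relax the binary constraint to a box and minimize a sum of matrix norms. Their analysis gives convergence to a stationary point, under conditions on the iterates, and a uniform deviation bound for the fit to the observed labels. Neither result says that the true classifier is found. This suggests the following question.
\begin{quote}
\emph{If the true labels satisfy $Y=XZ$, can the true classifier be learned in polynomial time when the features and the labels are both noisy?}
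\end{quote}

We study the question for instance-dependent label noise, where the remedies for the two kinds of noise conflict. Additive feature noise is removed by correcting moments, which is possible for polynomial criteria such as least squares. Least squares, however, is biased when the noise rate varies with the instance. Such label noise is usually handled by absolute losses, by selecting examples, or by constraining each prediction to a box. These operations need the individual clean feature vectors, and under heavy feature noise those cannot be reconstructed from any amount of data.

Our answer is a method called ``\textbf{M}onotone \textbf{M}oment \textbf{R}ecovery'' (MMR). We turn the one-hot constraint into a quadratic equation $F(Z)=0$ whose coefficients are labeled moments of order at most three, so that the feature noise can be subtracted. Quadratic systems are hard in general. Ours is designed so that the symmetric part of its Jacobian at the true $Z$ is positive semidefinite whenever the true label is the most likely one. Since the Jacobian of a quadratic map is affine, it stays positive semidefinite on a convex set, and a projected iteration finds the solution without initialization. Our contributions are as follows.
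\begin{itemize}
\item We construct this equation for any number of classes and solve it with a global convergence guarantee (Theorem~\ref{thm:conv}).
\item We prove that MMR approaches the Bayes classifier in polynomial time, with a sample size nearly linear in $d$ (Theorem~\ref{thm:gen}). It needs no knowledge of the label noise, and for low-rank features with isotropic noise it needs no knowledge of the feature noise level either. To our knowledge, no polynomial-time consistent learner was known for this problem, even for two classes.
\item We prove a lower bound that matches in $n$, $d$, $\sigma$ and $\beta$ under heavy feature noise (Theorem~\ref{thm:low}). Hybrid noise is thus statistically harder than either of its parts, but efficiency costs at most logarithmic factors.
\end{itemize}

\section{Related Work}
We review the results closest to ours for each kind of noise, together with the ideas that we borrow.

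\subsection{Label Noise Learning}
Our label noise is the multi-class form of the bounded noise of Massart and N\'ed\'elec~\cite{mn}. Halfspaces can be learned efficiently under this noise up to the largest flip rate~\cite{dgt}, but reaching the optimal error is hard for statistical query algorithms~\cite{dk,nt}. With three or more classes, hardness holds even for a known transition matrix~\cite{dmrt}. Recent positive results for multi-class linear classifiers use assumptions such as log-concavity~\cite{dkm}. All these works concern rules of the form $\arg\max_b(Z^\top x)_b$, a larger class than that of Eq.~\eqref{eq:flr}, and all use uncorrupted features.

The closest algorithmic results treat responses that are linear in the features. Diakonikolas, Park and Tzamos~\cite{dpt} recover a linear function exactly when each response is correct with probability above $1/2$. Chen et al.~\cite{ckmy} also allow additive response noise, at the price of an error that does not vanish with $n$ and is unavoidable in their model. Both need the exact feature vectors. For one-hot responses, we allow additive feature noise of any size, we require only that the true label be the most likely one, and the error tends to zero.

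\subsection{Feature Noise Learning}
Subtracting measurement error from an estimating equation is the corrected score method of Stefanski~\cite{stef} and Nakamura~\cite{naka}, which we use unchanged. Loh and Wainwright~\cite{lw} analyze corrected least squares for centered response noise. Loustau and Marteau~\cite{lm} give minimax rates for nonparametric classification with noisy features through deconvolution risk minimization. Decatur and Gennaro~\cite{dg} tolerate attribute noise and label noise together, but their labels are flipped at a constant rate.

Two ideas from optimization are important here. Ahmadi and Zhang~\cite{az} show that local minima of cubic polynomials can be found by semidefinite programming, using the fact that the Hessian is affine. Juditsky and Nemirovski~\cite{jn} estimate generalized linear models with a monotone vector field in place of a loss. What is new in MMR is a quadratic field that is monotone under all admissible label noise simultaneously. Our lower bound uses a hidden direction with matched moments as in~\cite{dks}. The link between third moments and a $\sigma^6$ sample size is familiar from multi-reference alignment~\cite{mra}.

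\section{Our Proposed MMR}
This section states the model, derives the moment equation and gives the algorithm. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_b$ for the $b$-th standard basis vector, $\one$ for the all-ones vector, and $\circ$ for the entrywise product.

\subsection{Model Formulation}
A clean feature vector $x\in\R^d$ has a true label $y=y(x)\in\{1,\dots,c\}$, where $c\ge2$. We observe $n$ independent copies of $(\tx,\ty)$, where $\tx=x+\xi$ and $\ty$ is a noisy label. Let $p(x)\in\R^c$ be the conditional distribution of $\ty$ given $x$. As in~\cite{flr}, test features are clean.

\subsubsection{Linear Projection from Feature to Label}
\begin{itemize}
\item[(A1)] For a known $B\ge1$ and some $\zeta\in[0,1]$, there is $Z^*\in\R^{d\times c}$ with $\|Z^*\|_F\le B$ and $(\E\|Z^{*\top}x-e_y\|^3)^{1/3}\le\zeta$.
\end{itemize}
The FLR model is the case $\zeta=0$, and its nuclear norm bound on $Z^*$ implies the Frobenius bound. We allow $\zeta>0$ to show that the result is stable.

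\subsubsection{Hybrid Noise Characterization}
\begin{itemize}
\item[(A2)] For some $\beta\in[0,1]$, almost surely $p_y(x)-p_b(x)\ge\beta$ for all $b\ne y$.
\item[(A3)] Given $(x,\ty)$, the noise $\xi$ has mean zero, a fixed covariance $S$, and vanishing third moments.
\item[(A4)] For all unit vectors $v$ and all $q\ge2$, $\|\ip vx\|_{L^q}\le q$ and $\|\ip v\xi\|_{L^q}\le\sigma q$.
\end{itemize}
Apart from (A2), the function $p$ is arbitrary. With many classes, most labels may be wrong. The tail condition on $x$ fixes its scale and requires neither a density nor a well-conditioned covariance. Independent Gaussian or Laplacian entries of standard deviation $\sigma$, the two feature noises tested in~\cite{flr}, satisfy the conditions on $\xi$.

\subsubsection{A Monotone Moment Equation}
For a prediction $u\in\R^c$ and a probability vector $p$, define
\begin{equation}\label{eq:phi}
\varphi(u,p)=\ip pu\,u-p\circ u+\tfrac12(1-\|u\|^2)\,p+\tfrac1c(\one^\top u-1)\,\one .
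\end{equation}
This map is quadratic in $u$ and affine in $p$. Its Jacobian in $u$ is
\[
J(u,p)=\ip pu I-\operatorname{diag}(p)+(up^\top-pu^\top)+\tfrac1c\one\one^\top .
\]
The term $up^\top-pu^\top$ is antisymmetric. Hence, for every class $k$ and every $h\in\R^c$,
\begin{equation}\label{eq:key}
\varphi(e_k,p)=0,\qquad h^\top J(u,p)h=\sum_b\big(\ip pu-p_b\big)h_b^2+\tfrac1c(\one^\top h)^2 .
\end{equation}
The first identity says that label noise cannot move the zeros at the one-hot vectors. The second selects the right zero: at $u=e_k$ the coefficients are $p_k-p_b$, which are all nonnegative exactly when $k$ is a most likely label.

We therefore seek a matrix $Z$ such that
\begin{equation}\label{eq:model}
F(Z):=\E\big[x\,\varphi(Z^\top x,e_{\ty})^\top\big]=0,\qquad
A_b(Z):=\E\big[\ip{e_{\ty}}{Z^\top x-e_b}\,xx^\top\big]\succeq0\quad(b=1,\dots,c).
\end{equation}
When $\zeta=0$, the matrix $Z^*$ is a solution. The $c$ constraints are linear matrix inequalities in $Z$, and by Eq.~\eqref{eq:key} the map $F$ is monotone on the convex set that they define.

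For two classes the construction has a simple reading. With $u=(\frac{1+t}2,\frac{1-t}2)$, we get $\varphi_1-\varphi_2=(p_1-p_2)(t^2-1)/4$. This is the derivative of the cubic $(p_1-p_2)(t^3/3-t)/4$, which is unbounded below but has the correct sign as its only local minimum.

\subsection{Optimization}
Let $\hat S$ be a symmetric matrix that stands in for $S$. Write $\ell_i=e_{\ty_i}$, $u_i=Z^\top\tx_i$ and $W=Z^\top\hat SZ$. The noise-corrected estimates of $F$, $A_b$ and $\Sigma:=\E xx^\top$ are
\begin{align}
\hat F(Z)&=\frac1n\sum_i\Big[\tx_i\big(\varphi(u_i,\ell_i)-W\ell_i+\tfrac12\tr(W)\ell_i\big)^\top-\hat SZ\,J(u_i,\ell_i)^\top\Big],\label{eq:Fhat}\\
\hat A_b(Z)&=\frac1n\sum_i\Big[\ip{\ell_i}{u_i-e_b}(\tx_i\tx_i^\top-\hat S)-\hat SZ\ell_i\tx_i^\top-\tx_i\ell_i^\top Z^\top\hat S\Big],\label{eq:Ahat}\\
\hat\Sigma&=\frac1n\sum_i\tx_i\tx_i^\top-\hat S.\label{eq:Shat}
\end{align}

\noindent\textbf{Constraint step.} Violation of the matrix inequalities is measured by the convex function
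\[
\psi(Z)=\max\Big\{0,\ -\min_b\lambda_{\min}\big(\hat A_b(Z)\big)\Big\}.
\]
If $\psi(Z)=0$, set $D(Z)=0$. Otherwise let $v$ be a unit eigenvector attaining the minimum, and set
\begin{equation}\label{eq:D}
D(Z)=-\frac1n\sum_i\Big[\big(\ip v{\tx_i}^2-v^\top\hat Sv\big)\tx_i-2\ip v{\tx_i}\hat Sv\Big]\ell_i^\top .
\end{equation}
This is the gradient of the affine function $-v^\top\hat A_b(\cdot)v$. In both cases $D(Z)$ is a subgradient of $\psi$ at $Z$.

\medskip
\noindent\textbf{Update $Z$.} We move against $\hat F(Z)+2B^2D(Z)$ and apply the projection $\Pi$ onto the ball $\{\|Z\|_F\le B\}$. Algorithm~\ref{alg} gives the whole procedure.

\begin{algorithm}[t]
\caption{The algorithm for MMR}\label{alg}
\KwIn{noisy examples $(\tx_i,\ty_i)_{i=1}^n$, radius $B$, matrix $\hat S$, number of iterations $T$.}
\KwOut{$\bar Z=\frac1T\sum_{t=1}^TZ_t$ and the classifier $\hat y(x)=\arg\max_b(\bar Z^\top x)_b$.}
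Set $Z_1=0$, $\Gamma=\frac{8B^2}n\sum_i(1+\|\tx_i\|+\|\hat S\|^{1/2})^3$ and $\eta=B/(\Gamma\sqrt T)$\;
\For{$t=1,\dots,T$}{
Compute $G_t=\hat F(Z_t)+2B^2D(Z_t)$ by Eqs.~\eqref{eq:Fhat} and~\eqref{eq:D}\;
Set $Z_{t+1}=\Pi(Z_t-\eta G_t)$\;}
\end{algorithm}

\subsubsection{Computational Complexity}
One iteration uses $O((n+c)\,d\,(d+c))$ arithmetic operations and $c$ smallest-eigenvector computations of size $d\times d$. The eigenvectors may be approximate: an error $\epsilon$ in the minimal Rayleigh quotient makes $D(Z)$ an $\epsilon$-subgradient and adds $4B^2\epsilon$ to the bound of Theorem~\ref{thm:conv}. Theorem~\ref{thm:gen} shows that $T=nd^2$ suffices, so the total cost is polynomial in $n$, $d$ and $c$.

\section{Theoretical Analyses}
We first bound the distance from the output of Algorithm~\ref{alg} to the true projection, then derive the classification error, and finally show that the rate is optimal. All proofs are in the Appendix.

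\subsection{Global Convergence}
Let $A_b^*=\E[(p_y(x)-p_b(x))xx^\top]$, which is positive semidefinite by (A2). For $H\in\R^{d\times c}$ with columns $H_b$, define the convex quadratic form
\[
Q(H)=\sum_bH_b^\top A_b^*H_b+\tfrac1c(H\one)^\top\Sigma(H\one).
\]

\begin{theorem}\label{thm:conv}
Assume that (A2) holds, that $\E\|x\|^2<\infty$ and that $\|Z^*\|_F\le B$. For any data and any symmetric $\hat S$, put
\[
\Delta_1=\|\hat F(Z^*)\|_F,\qquad \Delta_2=\max\Big\{\|\hat\Sigma-\Sigma\|,\ \max_b\|\hat A_b(Z^*)-A_b^*\|\Big\}.
\]
Then Algorithm~\ref{alg} satisfies
\[
Q(\bar Z-Z^*)\le4B\Delta_1+16B^2\Delta_2+\frac{2B\Gamma}{\sqrt T}.
\]
\end{theorem}

No condition is placed on the iterates. The two statistical errors are evaluated at the single point $Z^*$, so the third moment tensor need not be estimated uniformly. This keeps the sample size nearly linear in $d$.

\subsection{Generalization Bound}
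Let $L=\log(2cdn)$ and $\omega=\sqrt{dL/n}+dL^4/n$. Probabilities below are over the training sample and an independent example $(x,\ty)$ with clean features.

\begin{theorem}\label{thm:gen}
Assume (A1)--(A4), $n\ge d$ and $T\ge nd^2$. Choose $\hat S$ in one of two ways:
\begin{itemize}
\item[(i)] if $S$ is known, take $\hat S=S$;
\item[(ii)] if $S$ is an unknown multiple of $I$ and $\operatorname{rank}\Sigma<d$, take $\hat S=\lambda_{\min}(\frac1n\sum_i\tx_i\tx_i^\top)\,I$.
\end{itemize}
Let $\delta=C\big(B^3(1+\sigma)^3\omega+B^2\zeta\big)$, where $C$ is a sufficiently large absolute constant. Then, even for $\beta=0$,
\begin{equation}\label{eq:excess}
\Pr(\hat y(x)\ne\ty)-\Pr(y\ne\ty)\le c^2\delta .
\end{equation}
If $\beta>0$, then also
\begin{equation}\label{eq:clean}
\Pr(\hat y(x)\ne y)\le2\,\E\|\bar Z^\top x-e_y\|^2\le\frac{c\,\delta}\beta .
\end{equation}
\end{theorem}

This answers the question of Section~1. In the FLR model, clean error $\epsilon$ is reached in polynomial time from
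\[
n=\tilde O\Big(\frac{c^2B^6(1+\sigma)^6\,d}{\beta^2\epsilon^2}\Big)
\]
examples. Case (ii) covers low-rank clean features with Gaussian or Laplacian noise of unknown level. Since $y$ is a Bayes classifier for $\ty$, Eq.~\eqref{eq:excess} bounds the excess risk over all classifiers without any margin condition.

\subsection{Optimality of the Bound}
The factor $\sigma^3$ comes from the third moments in Eq.~\eqref{eq:model}. The next theorem shows that no method avoids it. The learner may be randomized, may output any measurable classifier, and may use unlimited time.

\begin{theorem}\label{thm:low}
For every $\beta_0\in(0,1)$ there are constants $\kappa>0$, $B_0$ and $d_0$ with the following property. Let $c=2$, $0<\beta\le\beta_0$, $\sigma\ge1/\beta$, $d\ge d_0$ and $n\ge1$. There is a law for $\xi$, independent of $(x,\ty)$ and known to the learner, such that every learner $\hat y$ has
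\[
\Pr(\hat y(x)\ne y)\ge\kappa\min\Big\{1,\ \frac{\sigma^3}\beta\sqrt{\frac dn}\Big\}
\]
on some distribution satisfying (A1)--(A4) with $B=B_0$ and $\zeta=0$. If $n\le\kappa\sigma^6d/\beta^2$, the error is at least $\kappa$ with $\xi\sim N(0,\sigma^2I)$.
\end{theorem}

Table~\ref{tab} compares hybrid noise with its two parts. For two classes the flip rate is at most $(1-\beta)/2$, and $\beta_0$ may be as close to $1$ as we like. Thus any fixed positive bound on the flip rate forces $\Omega(\sigma^6d)$ examples for a small constant error, whereas $\tilde O(\sigma^4d)$ suffice with correct labels.

\begin{table}[h]
\centering
\caption{Worst-case clean error for $c=2$, $\zeta=0$, $B=B_0$, $\beta\le\beta_0$, $\sigma\ge1/\beta$ and $n\ge d\ge d_0$. All rates are capped at $1$.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Noise & Error & Source\\ \hline
Labels only & $\tilde O(d/(\beta^2n))$ & \cite{mn}\\
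Features only & $\tilde O(\sigma^2\sqrt{d/n})$ & corrected least squares, Appendix~\ref{app:gen}\\
Hybrid & $\tilde\Theta(\sigma^3\beta^{-1}\sqrt{d/n})$ & Theorems~\ref{thm:gen} and~\ref{thm:low}\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We showed that the true classifier of the FLR model can be learned in polynomial time under additive feature noise and instance-dependent label noise, at a rate that is optimal up to logarithms when $\sigma\ge1/\beta$. The binary constraint, which looks like the computational obstacle, is what supplies the moment equation. The results are theoretical and have several limits. Assumption (A1) is much stronger than linear separability. The noise covariance must be known or identifiable from low rank. MMR recovers the classifier and does not reconstruct individual training examples. Finally, we have not determined the optimal dependence on $B$ and $c$, or the optimal rate for $\sigma<1/\beta$.

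\appendix
\section{Supplementary Material}
The three theorems are proved in order, each after the lemma that it needs.

\subsection{The Proof of Global Convergence (Theorem~\ref{thm:conv})}
\begin{lemma}\label{lem:id}
For any data, any symmetric $\hat S$, and any $Z,Z'$ with $H=Z-Z'$,
\begin{equation}\label{eq:id}
\ip{\hat F(Z)-\hat F(Z')}H=\frac12\sum_bH_b^\top\big(\hat A_b(Z)+\hat A_b(Z')\big)H_b+\frac1c(H\one)^\top\hat\Sigma(H\one).
\end{equation}
If (A3) and (A4) hold and $\hat S=S$, then $\hat F(Z)$, $\hat A_b(Z)$ and $\hat\Sigma$ have means $F(Z)$, $A_b(Z)$ and $\Sigma$.
\end{lemma}

\begin{proof}
For a polynomial $f$ in $x$, let $\mathcal Tf=f-\frac12\sum_{j,k}\hat S_{jk}\partial_j\partial_kf$. By the product rule, the $i$-th summands of Eqs.~\eqref{eq:Fhat}--\eqref{eq:Shat} are obtained by applying $\mathcal T$ entrywise to
\[
x\,\varphi(Z^\top x,\ell_i)^\top,\qquad \ip{\ell_i}{Z^\top x-e_b}\,xx^\top,\qquad xx^\top,
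\]
and evaluating at $\tx_i$.

Put $u=Z^\top x$, $u'=Z'^\top x$ and $h=H^\top x$. As $\varphi$ is quadratic, $\varphi(u,\ell_i)-\varphi(u',\ell_i)=J(\frac{u+u'}2,\ell_i)h$. Eq.~\eqref{eq:key} then gives
\[
\ip{\varphi(u,\ell_i)-\varphi(u',\ell_i)}h=\frac12\sum_b\big(\ip{\ell_i}{u-e_b}+\ip{\ell_i}{u'-e_b}\big)h_b^2+\frac1c(\one^\top h)^2 .
\]
This is an identity between polynomials in $x$. Applying the linear map $\mathcal T$, evaluating at $\tx_i$ and averaging proves Eq.~\eqref{eq:id}.

If $f$ has degree at most three, Taylor's formula and (A3) give
\[
\E[f(x+\xi)\mid x,\ty]=f(x)+\tfrac12\sum_{j,k}S_{jk}\partial_j\partial_kf(x).
\]
Each $\partial_j\partial_kf$ is affine, so its conditional mean at $x+\xi$ is its value at $x$. Hence $\E[\mathcal Tf(\tx)\mid x,\ty]=f(x)$ when $\hat S=S$, also if the coefficients of $f$ depend on $\ty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
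Let $\|Z\|_F\le B$, $H=Z-Z^*$ and $G=\hat F(Z)+2B^2D(Z)$. We have $\|H\|_F^2\le4B^2$, $\|H\one\|^2\le c\|H\|_F^2$ and $\hat A_b(Z)\succeq-\psi(Z)I$. Eq.~\eqref{eq:id} with $Z'=Z^*$ therefore gives
\[
\ip{\hat F(Z)}H\ge-2B\Delta_1-2B^2\psi(Z)+\tfrac12Q(H)-6B^2\Delta_2 .
\]
Since $A_b^*\succeq0$, we have $\psi(Z^*)\le\Delta_2$. The subgradient inequality yields $\ip{D(Z)}H\ge\psi(Z)-\Delta_2$. The terms in $\psi(Z)$ cancel, leaving
\begin{equation}\label{eq:prog}
\ip GH\ge\tfrac12Q(H)-2B\Delta_1-8B^2\Delta_2 .
\end{equation}

Next we bound $G$. For any probability vector $p$,
\begin{equation}\label{eq:growth}
\|\varphi(u,p)\|\le\tfrac32(1+\|u\|)^2,\qquad\|J(u,p)\|\le3\|u\|+2 .
\end{equation}
Also $\|W-\frac12\tr(W)I\|\le\frac32B^2\|\hat S\|$. With $m_i=1+\|\tx_i\|+\|\hat S\|^{1/2}$, the $i$-th summand of Eq.~\eqref{eq:Fhat} thus has Frobenius norm at most $(\frac32+\frac32+3)B^2m_i^3$. That of Eq.~\eqref{eq:D} has norm at most $\|\tx_i\|^3+3\|\hat S\|\|\tx_i\|\le m_i^3$. Hence $\|G\|_F\le\Gamma$.

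We finish with the usual argument for projected iterations~\cite{zink}. Projection does not increase the distance to $Z^*$, so
\[
\|Z_{t+1}-Z^*\|_F^2\le\|Z_t-Z^*\|_F^2-2\eta\ip{G_t}{Z_t-Z^*}+\eta^2\Gamma^2 .
\]
Summing over $t$ gives $\frac1T\sum_t\ip{G_t}{Z_t-Z^*}\le\frac{B^2}{2\eta T}+\frac{\eta\Gamma^2}2=\frac{B\Gamma}{\sqrt T}$. Eq.~\eqref{eq:prog} and the convexity of $Q$ complete the proof.
\end{proof}

\subsection{The Proof of the Generalization Bound (Theorem~\ref{thm:gen})}\label{app:gen}
In this subsection $s=1+\sigma$, and $\lesssim$ hides absolute constants.

\begin{lemma}[{\cite[Theorem I]{tropp}}]\label{lem:tropp}
Let $V_1,\dots,V_n$ be independent, centered, symmetric $N\times N$ random matrices, and let $C_N=4(1+2\lceil\log 2N\rceil)$. Then
\[
\Big(\E\Big\|\sum_iV_i\Big\|^2\Big)^{1/2}\le\Big(C_N\Big\|\sum_i\E V_i^2\Big\|\Big)^{1/2}+C_N\Big(\E\max_i\|V_i\|^2\Big)^{1/2}.
\]
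\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\emph{Step 1: fluctuations when $\hat S=S$.} Let $u=Z^{*\top}\tx$ and $q\ge2$. By (A4) and Minkowski's inequality, the $L^q$ norms of $\ip v\tx$ (for unit $v$), $\|\tx\|$ and $\|u\|$ are at most $sq$, $sq\sqrt d$ and $Bsq$. Moreover $\|S\|\le4s^2$.

By Eq.~\eqref{eq:growth} and H\"older's inequality, a summand of $\hat F(Z^*)$ has Frobenius norm $\lesssim B^2s^3\sqrt d$ in $L^2$. Independence gives
\[
\E\|\hat F(Z^*)-F(Z^*)\|_F\lesssim B^2s^3\sqrt{d/n}.
\]
A summand $V_b$ of $\hat A_b(Z^*)$ satisfies, for every unit $v$ and every $b$,
\[
\|V_bv\|\lesssim(1+\|u\|)\big(\|\tx\|\,|\ip v\tx|+s^2\big)+Bs^2\|\tx\| .
\]
Therefore $\|\E V_b^2\|\lesssim B^2s^6d$, and $\max_b\|V_b\|$ has $L^q$ norm $\lesssim q^3Bs^3d$. Taking $q=2L$ shows that the maximum over the $n$ examples has $L^2$ norm $\lesssim n^{1/q}q^3Bs^3d\lesssim L^3Bs^3d$. Centering preserves these bounds up to constants. We apply Lemma~\ref{lem:tropp} to the block diagonal matrices with blocks $V_b-\E V_b$, and in the same way to $\tx\tx^\top-\E\tx\tx^\top$. This gives
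\begin{equation}\label{eq:conc}
\E\max_b\|\hat A_b(Z^*)-A_b(Z^*)\|\lesssim Bs^3\omega,\qquad\big(\E\|\hat\Sigma-\Sigma\|^2\big)^{1/2}\lesssim s^2\omega .
\end{equation}

\emph{Step 2: bias.} Let $r=Z^{*\top}x-e_y$. Since $\varphi$ is affine in $p$, we have $F(Z^*)=\E[x\,\varphi(e_y+r,p(x))^\top]$. By Eqs.~\eqref{eq:key} and~\eqref{eq:growth},
\[
\|\varphi(e_y+r,p)\|=\|J(e_y+r/2,p)\,r\|\le5\|r\|+\tfrac32\|r\|^2 .
\]
The $L^3$ norm of $\|H^\top x\|$ is at most $3\|H\|_F$, so H\"older's inequality gives $\|F(Z^*)\|_F\le20\zeta$. Likewise $A_b(Z^*)-A_b^*=\E[\ip{p(x)}r\,xx^\top]$ has norm at most $9\zeta$. In case (i) we conclude that
\begin{equation}\label{eq:deltas}
\E\Delta_1\lesssim B^2s^3\omega+\zeta,\qquad\E\Delta_2\lesssim Bs^3\omega+\zeta .
\end{equation}

\emph{Step 3: unknown noise level.} In case (ii), $S=\lambda_{\min}(\Sigma+S)I$. Weyl's inequality and Eq.~\eqref{eq:conc} show that $\|\hat S-S\|$ has $L^2$ norm $\lesssim s^2\omega$. Put $M=\frac1n\sum_i\tx_i\ell_i^\top$ and $\bar u=\frac1n\sum_i\|Z^{*\top}\tx_i\|$. Replacing $S$ by $\hat S$ changes $\hat F(Z^*)$, $\hat A_b(Z^*)$ and $\hat\Sigma$ by at most $\|\hat S-S\|$ times
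\[
\tfrac32B^2\|M\|_F+B(3\bar u+2),\qquad \bar u+1+2B\|M\|_F,\qquad 1,
\]
respectively. The $b$-th column of $\E M$ has norm at most $2\Pr(\ty=b)^{1/2}$ by the Cauchy--Schwarz inequality, so $\|\E M\|_F\le2$. Also $\E\|M-\E M\|_F^2\le4s^2d/n\le4s^2$ and $\|\bar u\|_{L^2}\le2Bs$. Another use of Cauchy--Schwarz shows that Eq.~\eqref{eq:deltas} holds in case (ii) as well.

\emph{Step 4: optimization error.} In both cases $\E\Gamma\lesssim B^2s^3d^{3/2}$, where in case (ii) we use $\|\hat S\|^{3/2}\le\frac1n\sum_i\|\tx_i\|^3$. Put $\delta_0=B^3s^3\omega+B^2\zeta$. Theorem~\ref{thm:conv} with $T\ge nd^2$ gives $\E Q(\bar Z-Z^*)\lesssim\delta_0$.

\emph{Step 5: classification error.} Define
\[
q_x(h)=\sum_b(p_y(x)-p_b(x))h_b^2+\tfrac1c(\one^\top h)^2,
\]
so that $Q(H)=\E_xq_x(H^\top x)$ and $0\le q_x(h)\le2\|h\|^2$. From now on let $u=\bar Z^\top x$ and $h=u-e_y=(\bar Z-Z^*)^\top x+r$. Then
\[
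\E q_x(h)\le2\,\E Q(\bar Z-Z^*)+4\zeta^2\lesssim\delta_0 .
\]

Suppose that $\hat y(x)=k\ne y$. If $\one^\top u\ge\frac12$, then $h_k=u_k\ge\frac1{2c}$. Otherwise $(\one^\top h)^2\ge\frac14$. In either case $p_y-p_k\le4c^2q_x(h)$. Taking expectations proves Eq.~\eqref{eq:excess}.

Now let $\beta>0$. We have $\sum_{b\ne y}h_b^2\le q_x(h)/\beta$. Applying Cauchy--Schwarz to $h_y=\one^\top h-\sum_{b\ne y}h_b$ gives $h_y^2\le(c+\frac{c-1}\beta)q_x(h)$. Hence $\|h\|^2\le2c\,q_x(h)/\beta$. Finally, $\hat y(x)=k\ne y$ implies $h_k-h_y\ge1$, and so $\|h\|^2\ge\frac12$. This proves Eq.~\eqref{eq:clean}.
\end{proof}

\noindent\textbf{The second row of Table~\ref{tab}.} For completeness we include this standard bound. Let $\ty=y$, $\zeta=0$ and $\hat S=S$. Let $\hat Z$ minimize $\tr(Z^\top\hat\Sigma Z)-2\ip MZ$ over $\|Z\|_F\le B$, and put $H=\hat Z-Z^*$. Comparing the objective at $\hat Z$ and $Z^*$ gives
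\[
\tr(H^\top\Sigma H)\le4B^2\|\hat\Sigma-\Sigma\|+4B\|\hat\Sigma Z^*-M\|_F .
\]
The last matrix is an average of independent centered terms with $L^2$ norm $\lesssim Bs^2\sqrt d$. With Eq.~\eqref{eq:conc}, the clean error is at most $2\,\E\tr(H^\top\Sigma H)\lesssim B^2s^2\omega$.

\subsection{The Proof of Optimality (Theorem~\ref{thm:low})}
Put $\alpha=(1-\beta_0)/4$ and $m=d-2$. In this subsection all constants, including those hidden by $\lesssim$, depend only on $\alpha$. Let $\mu$ be the uniform measure on the unit sphere of $\R^m$. Let $h_j$ be the Hermite polynomials that are orthonormal for $N(0,1)$. We use Cram\'er's classical inequality $|h_j(t)|\le1.09\,e^{t^2/4}$.

The hard distributions hide a direction $v$. The following lemma says that no fixed classifier works for more than an exponentially small fraction of directions.

\begin{lemma}\label{lem:test}
There are $\kappa_1>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $0<t_0\le1/\alpha$. Let $\mathcal N_v^\pm=N(\pm t_0v,I-vv^\top)$. For a measurable $f:\R^m\to[-1,1]$, put $\mathrm{Adv}_f(v)=\frac12(\int f\,d\mathcal N_v^+-\int f\,d\mathcal N_v^-)$. Then $\mu\{v:\mathrm{Adv}_f(v)\ge\frac12\}\le e^{-\kappa_1m}$.
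\end{lemma}

\begin{proof}
Call the set $\mathcal V$, and assume $\mu(\mathcal V)>0$ and $m\ge5$. The mixture of $\mathcal N_v^\pm$ over $v\sim\mu$ is rotation invariant, with squared norm distributed as $t_0^2+\chi^2_{m-1}$. Its density relative to $N(0,I)$ is therefore proportional to $(\|g\|^2-t_0^2)_+^{(m-3)/2}\|g\|^{2-m}$, which is bounded. It follows that the mixtures over $v\sim\mu(\cdot\mid\mathcal V)$ also have bounded densities $w_\pm$.

For a multi-index $I$ with $|I|=j$, the Hermite generating function gives
\[
\int\prod_ih_{I_i}(g_i)\,d\mathcal N_v^\pm=\sqrt{j!/I!}\;v^I\,h_j(\pm t_0).
\]
Let $v,v'$ be independent draws from $\mu(\cdot\mid\mathcal V)$, and put $\rho=\ip v{v'}$ and $C_1=2e^{1/(2\alpha^2)}$. Cauchy--Schwarz, Parseval's identity and Cram\'er's inequality give
\[
\frac14\le\Big\|\frac{w_+-w_-}2\Big\|^2_{L^2(N(0,I))}=\sum_{j\text{ odd}}h_j(t_0)^2\,\E\rho^j\le C_1\,\E\frac{|\rho|}{1-\rho^2}.
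\]
With $\rho_0=1/(16C_1)$, the event $|\rho|\le\rho_0$ contributes at most $1/8$ to the right side. The density of $\rho$ is at most $\mu(\mathcal V)^{-1}\sqrt m\,(1-\rho^2)^{(m-3)/2}$. Hence $\mu(\mathcal V)\le16C_1\sqrt m\,(1-\rho_0^2)^{(m-5)/2}$, which is at most $e^{-\rho_0^2m/4}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We code the two classes as $\pm1$. Let $R=3+1/\alpha$ and $\tau=R\sigma$. We construct features and noise at scale $R$ and divide both by $R$ at the end, which does not change the learning problem.

\emph{Step 1: an auxiliary variable.} Define $\pi\in(0,1)$ by
\[
\frac\pi{1-\pi}=\frac{\alpha\,[(1-\alpha)-\beta(1+\alpha)]}{2\beta}.
\]
The bracket is at least $2\alpha$, so $\pi\ge\alpha^2/2$ and $1-\pi\le\beta/\alpha^2$. Let $\theta$ take the values $1,\alpha,-\alpha$ with probabilities $\pi$, $(1-\pi)\frac{1+\alpha}2$, $(1-\pi)\frac{1-\alpha}2$. Set $\gamma(1)=\gamma(\alpha)=\beta$ and $\gamma(-\alpha)=1$. With $a=(\pi+(1-\pi)\alpha^2)^{1/2}\in[\alpha,1]$, direct calculation gives
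\begin{equation}\label{eq:match}
\E\theta=\E\theta^2=a^2,\qquad\E[\gamma(\theta)\theta]=0,\qquad\E\gamma(\theta)\le2\beta/\alpha^2 .
\end{equation}

\emph{Step 2: the distributions.} Fix $\epsilon\in(0,1]$ and a unit vector $v\in\R^m$. Draw $y$ uniformly from $\{\pm1\}$, and generate $x=(1,z,g)\in\R\times\R\times\R^m$ as follows.
\begin{itemize}
\item With probability $\epsilon$ the example is \emph{active}. Draw $\theta$ independently of $y$, put $z=y(1-\theta)$ and $t=y\theta/a$, and draw $g\sim N(tv,I-vv^\top)$. Let $\ty=y$ with probability $(1+\gamma(\theta))/2$.
\item Otherwise put $z=y$ and $g=0$, and let $\ty=y$ with probability $(1+\beta)/2$.
\end{itemize}
Independently, draw $K$ with $\Pr(K=k)=2^{-k-1}$ for $k\ge0$, and then draw $\xi\sim N(0,\operatorname{diag}(\tau^2,\tau^2,(\tau^2+K)I_m))$. The purpose of $K$ is to prevent the norm of $\tx$ from revealing which examples are active.

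In both cases $y=z+a\ip vg$, so $\frac12(1+y,1-y)$ is a linear function of $x$ with Frobenius norm at most $2$. Conditions (A2) and (A3) are immediate. For unit $w$ and $q\ge2$, using $\|N(0,1)\|_{L^q}\le\sqrt{q-1}$ and $\|K\|_{L^{q/2}}\le q$,
\[
\|\ip wx\|_{L^q}\le R+\sqrt q\le Rq,\qquad\|\ip w\xi\|_{L^q}\le\sqrt{(\tau^2+q)(q-1)}\le\tau q .
\]
After division by $R$, conditions (A1)--(A4) thus hold with $B_0=2R$ and $\zeta=0$.

\emph{Step 3: the information in an active example.} The first coordinate of $\tx$ is independent of everything else, and we discard it. We also reveal to the learner the integer $K'$ that equals $K+1$ for active examples and $K$ otherwise. This can only help. Let $P_v$ be the law of $(K',\ty,\tilde z,\tilde g)$.

Fix $k\ge1$, put $\nu^2=\tau^2+k$, and let
\[
U_k=\mathrm{Unif}\{\pm1\}\otimes N(0,\tau^2)\otimes N(0,\nu^2I_m).
\]
Let $\Lambda_{v,k}$ be the law of $(\ty,\tilde z,\tilde g)$ for an active example with $K'=k$. Under this law, the component of $\tilde g$ orthogonal to $v$ is an independent Gaussian of variance $\nu^2$, and $\ip v{\tilde g}=t+N(0,\nu^2-1)$. Let $\Lambda_{0,k}$ be the same law with $\tilde g$ replaced by an independent $N(0,\nu^2I_m)$ vector. It does not depend on $v$.

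The density $d\Lambda_{v,k}/dU_k$ is square integrable and depends only on $(\ty,\tilde z,\ip v{\tilde g})$. We expand it in the orthonormal functions $\ty^{\,l}h_i(\tilde z/\tau)h_j(\ip v{\tilde g}/\nu)$, where $l\in\{0,1\}$ and $i,j\ge0$. For a standard normal $N$ and fixed $z,t$,
\[
\E h_i(z/\tau+N)=\frac{(z/\tau)^i}{\sqrt{i!}},\qquad\E h_j\big(t/\nu+\sqrt{1-\nu^{-2}}\,N\big)=\nu^{-j}h_j(t).
\]
The terms with $j=0$ form the density of $\Lambda_{0,k}$. Parseval's identity therefore gives
\[
\mathcal I_k:=\int\Big(\frac{d\Lambda_{v,k}}{dU_k}-\frac{d\Lambda_{0,k}}{dU_k}\Big)^2dU_k=\sum_{l\in\{0,1\}}\sum_{i\ge0}\sum_{j\ge1}\frac{\big(\E[\ty^{\,l}z^ih_j(t)]\big)^2}{i!\,\tau^{2i}\nu^{2j}},
\]
where the expectations are over an active example.

Terms with $l+i+j$ odd vanish, because $(\ty,z,t)$ and its negative have the same law. Terms with $l+i+j=2$ vanish by Eq.~\eqref{eq:match}:
\[
\E[zt]=\frac{\E\theta-\E\theta^2}a=0,\qquad\E[t^2-1]=0,\qquad\E[\ty t]=\frac{\E[\gamma(\theta)\theta]}a=0 .
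\]
The remaining terms have $i+j\ge4$ if $l=0$, and $i+j\ge3$ if $l=1$. Since $|z|\le2$ and $|t|\le1/\alpha$, their expectations are $\lesssim2^i$ in absolute value when $l=0$. When $l=1$ they are $\lesssim2^i\E\gamma(\theta)\lesssim2^i\beta$, because $\E[\ty\mid y,\theta]=\gamma(\theta)y$. For $i+j\ge r$ we have $\tau^{-2i}\nu^{-2j}\le\tau^{-2r}2^{r-j}$, since $\tau\ge1$ and $\nu^2\ge\max\{\tau^2,2\}$. Summing and using $\tau\ge\sigma\ge1/\beta$, we obtain, uniformly in $k$,
\begin{equation}\label{eq:Ik}
\mathcal I_k\lesssim\tau^{-8}+\beta^2\tau^{-6}\lesssim\beta^2\sigma^{-6}.
\end{equation}

\emph{Step 4: the information in one observation.} Define $P_0$ by replacing each $\Lambda_{v,k}$ in $P_v$ with $\Lambda_{0,k}$. The two laws agree on $\{K'=0\}$. On $\{K'=k\}$ with $k\ge1$, their difference is $\epsilon2^{-k}(\Lambda_{v,k}-\Lambda_{0,k})$.

The event $\theta=1$, on which $z=0$, shows that $\Lambda_{0,k}\ge\pi U_k$. For an inactive example with $K'=k$, we have $\tilde g\sim N(0,\nu^2I_m)$, and each of $z=\pm1$ has probability at least $(1-\beta)/2\ge2\alpha$ given $\ty$. Its density relative to $U_k$ is thus at least $4\alpha\cosh(\tilde z/\tau^2)e^{-1/(2\tau^2)}\ge2\alpha$. On $\{K'=k\}$ it follows that
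\[
P_0\ge2^{-k}\big(\epsilon\pi+(1-\epsilon)\alpha\big)U_k\ge2^{-k-1}\alpha^2U_k .
\]
Together with Eq.~\eqref{eq:Ik}, this gives a constant $C_2$ such that
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_v\|P_0)\le\chi^2(P_v\|P_0)\le\frac{2\epsilon^2}{\alpha^2}\sum_{k\ge1}2^{-k}\mathcal I_k\le C_2\,\epsilon^2\beta^2\sigma^{-6}.
\end{equation}
When $\epsilon=1$ we may instead take $K\equiv0$, so that the rescaled noise is $N(0,\sigma^2I)$. Then $\chi^2(P_v\|P_0)\le\mathcal I_1/\pi$, and the final bound in Eq.~\eqref{eq:kl} still holds.

\emph{Step 5: the classification error.} Draw $v\sim\mu$ and run the learner on $n$ examples from $P_v$. Let $f(g)=\hat y(1,0,g)$ and $t_0=1/a$, and let $\mathcal A$ be the event $\mathrm{Adv}_f(v)\ge\frac12$. If the examples came from $P_0$, then $f$ would be independent of $v$, and $\mathcal A$ would have probability at most $e^{-\kappa_1m}$ by Lemma~\ref{lem:test}. The data processing inequality and Eq.~\eqref{eq:kl} therefore give
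\[
\Pr(\mathcal A)\le\frac{C_2\,n\epsilon^2\beta^2\sigma^{-6}+\log2}{\kappa_1m}.
\]
Choose $\epsilon=\min\{1,\kappa_2\sigma^3\beta^{-1}\sqrt{m/n}\}$, where $\kappa_2^2=\kappa_1/(4C_2)$. Then $\Pr(\mathcal A)\le\frac12$ once $d_0$ is large enough.

With probability $\epsilon\pi$, the test example is active with $\theta=1$. In that case $z=0$, and $g\sim\mathcal N_v^\pm$ according to the sign of $y$. The conditional error is $(1-\mathrm{Adv}_f(v))/2$, which exceeds $1/4$ outside $\mathcal A$. The error averaged over $v$ is thus at least $\epsilon\pi/8\ge\epsilon\alpha^2/16$, and some $v$ attains this bound. Since $m\ge d/2$, the first claim follows for a small enough $\kappa$. If $n\le\kappa\sigma^6d/\beta^2$ and $\kappa\le\kappa_2^2/2$, then $\epsilon=1$, and the Gaussian variant in Step~4 gives the second claim.
\end{proof}
\end{document}
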